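# Competing with the Best Objective in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic Learning with Multiple Objectives (ALMO) trains a model against the worst mixture of several losses. One reason to do so is that the learner does not know which loss suits the data. We ask how many more samples ALMO needs than the best of its losses. We study linear regression with unknown symmetric noise and base losses $|r|,|r|^2,\ldots,|r|^p$, and define the *price* of a method as the worst-case ratio of its asymptotic variance to that of the best base loss. Every fixed convex loss has an infinite price. Over all ways of weighting and shifting the base losses, the infimum of the price of ALMO is exactly $p^2$, and a finite price requires discarding all but the first two losses. If arbitrarily many other convex losses may be added, the optimal price is $\Theta((p\log\log p/\log p)^2)$. In contrast, a convex program that trains against the most favorable loss of a family has price $O(\log p)$. We also prove that the only agnostic estimator that is never less efficient than least squares is least squares.

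## 1 Motivation

Different losses suit different data. In linear regression with symmetric noise, the losses $|r|^k$ of the residual $r$ all estimate the same parameter, but they need different numbers of samples. The absolute loss is the best choice for Laplace noise, and the squared loss for Gaussian noise. For uniform noise, $|r|^k$ reduces the variance of least squares by a factor $(2k-1)/3$.

Cortes et al. [2020] introduced ALMO, which avoids choosing a loss by minimizing $\max_{\lambda\in\Lambda}\sum_k\lambda_k\mathcal L_k$. Their experiments combine standard training losses, including norm losses, so that each may make up for the defects of the others. Their guarantees, and the sharper ones of Súkeník and Lampert [2022], bound the agnostic loss itself. This leaves a basic question open: *is the agnostic solution nearly as accurate as the one that the best base loss would have produced?*

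The closest earlier work is in statistics. Several methods select a loss or a mixture by first estimating its variance or the score of the noise [Dodge and Jurečková, 2000, Bradic et al., 2011, Kao et al., 2024, Feng et al., 2024]. Our question concerns what a single convex criterion can do without that step. Some such criteria are known to lose little against least squares [Hodges and Lehmann, 1956, Zou and Yuan, 2008], or nothing at all [Chernoff and Savage, 1958]. On the negative side, Compton and Schramm [2026] prove a barrier for every fixed convex loss in a planted regression model. Arguments for a fixed loss do not cover ALMO, whose mixture responds to the data. To our knowledge, no efficiency bounds were known for maxima of convex risks.

We determine what this response is worth. Table 1 summarizes the results.

Table 1: Price of competing with the best of $|r|,\ldots,|r|^p$.

| Training criterion | Best price | Result |
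|---|---|---|
| One convex loss | $\infty$ | Proposition 2 |
| Worst mixture of the base losses | $p^2$ | Theorem 3 |
| Worst member of a family of convex losses | $\Theta\big((p\log\log p/\log p)^2\big)$ | Theorem 4 |
| Most favorable member, as a convex program | $O(\log p)$ | Theorem 8 |

Thus, adversarial weights give an unbounded improvement over fixed weights. However, the price $p^2$ is obtained by using only $|r|$ and $r^2$ and adapting to the scale of the noise. No number of further convex objectives improves it by more than a polylogarithmic factor.

Section 2 defines the price and relates it to the sample size. Section 3 states the bounds for agnostic losses. Section 4 gives the criteria that attain the upper bounds. The longer proofs are in Appendix B.

## 2 Learning Scenario

In this section, we describe the regression model and define the price of an agnostic loss.

The learner receives $m$ i.i.d. examples with $y=\langle w^*,x\rangle+\varepsilon$. The input $x\in\mathbb R^d$ is bounded and $\Sigma=\mathbb E[xx^\top]$ is invertible. The noise $\varepsilon$ is independent of $x$. Its law $P$ belongs to the set $\mathcal P$ of distributions with an even Lipschitz density $f$ and finite moments of all orders. We write $T=|\varepsilon|$, and $\|\cdot\|$ for the norm of $L^2(P)$.

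A *loss* is an even convex function $\ell\colon\mathbb R\to\mathbb R$, and $\psi$ denotes its right derivative. A *family* $\mathcal F$ is a set of losses, not all constant, with a common bound $\ell(r)\le C(1+|r|)^N$ for some $C,N\geq1$. Its agnostic loss and estimator are

$$\mathcal L_{\mathcal F}(Q)=\sup_{\ell\in\mathcal F}\mathbb E_Q[\ell],\qquad \widehat w\in\operatorname*{argmin}_{w\in\mathbb R^d}\ \sup_{\ell\in\mathcal F}\frac1m\sum_{i=1}^m\ell(y_i-\langle w,x_i\rangle).\tag{1}$$

We take $\mathcal F$ to be closed under pointwise limits, which does not change (1). The setting of Cortes et al. [2020] corresponds to $\mathcal F=\{\sum_k\lambda_k\ell_k:\lambda\in\Lambda\}$. Our definition also allows arbitrary normalizations, additive offsets and infinitely many objectives.

By convexity, $\ell(r)\le\frac12\ell(0)+\frac12\ell(2r)$. Hence, when the $N$-th absolute moment of $Q$ is bounded, the supremum can be restricted to a fixed set $\mathcal F_M=\{\ell\in\mathcal F:\ell(0)\ge-M\}$. On this set, $|\psi(r)|\le C'(1+|r|)^{N-1}$, so $\mathcal F_M$ is compact for locally uniform convergence. It follows that the supremum is attained, and that $\mathcal L_{\mathcal F}$ is continuous under $L^N$ convergence of the residual. A loss attaining the supremum is called *active* at $Q$.

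### 2.1 Relationship with the Sample Size

The asymptotic variance associated with a single loss is [Huber, 1964]

$$V(\ell,P)=\frac{\|\psi\|^2}{b(\ell,P)^2},\qquad b(\ell,P)=\int f\,d\psi,\tag{2}$$

with $V=\infty$ if $b=0$. It does not change when $\ell$ is shifted or multiplied by a positive constant. The agnostic estimator inherits the variance of an active loss.

**Proposition 1.** *Let $P\in\mathcal P$, and assume that $\|\psi\|>0$ for every active loss. There is a random active loss $\ell^\bullet$ such that*

$$m\,(\widehat w-w^*)^\top\Sigma(\widehat w-w^*)\longrightarrow V(\ell^\bullet,P)\,\chi^2_d$$

*in distribution on $[0,\infty]$, where the chi-squared variable is independent of $\ell^\bullet$.*

The proof uses standard tools and is given in Appendix B.1. A ratio of variances is therefore the limiting ratio of the sample sizes needed for the same prediction error.

Fix $p\ge2$. The variances of the base losses $|r|^k$, $1\le k\le p$, are

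$$V_1(P)=\frac1{4f(0)^2},\qquad V_k(P)=\frac{\mathbb E[T^{2k-2}]}{(k-1)^2\,\mathbb E[T^{k-2}]^2}\quad(k\ge2).$$

The ratios $\mathbb E[T^{j+1}]/\mathbb E[T^j]$ are non-decreasing in $j$, by the Cauchy–Schwarz inequality. Consequently,

$$(k-1)^2V_k(P)\ \text{ is non-decreasing in }k\ge2.\tag{3}$$

The *price* of a family is

$$\Pi_p(\mathcal F)=\sup_{P\in\mathcal P}\ \sup_{\ell\text{ active at }P}\ \frac{V(\ell,P)}{\min_{k\le p}V_k(P)}.\tag{4}$$

Our results do not depend on how ties between active losses are resolved. Indeed, the lower bounds are proved for every $K\geq1$ satisfying the weaker condition

$$\text{for each }P\in\mathcal P,\text{ some active }\ell\text{ has }V(\ell,P)\le K\min_{k\le p}V_k(P).\tag{5}$$

Both (4) and (5) are unchanged when every $\ell(r)$ is replaced by $\ell(\beta r)$ for a common $\beta>0$. We call this operation *rescaling*.

## 3 Learning Guarantees

In this section, we determine the optimal price, starting with fixed weights.

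**Proposition 2.** *Every family consisting of one loss has an infinite price.*

*Proof.* Let $\xi$ have density $(1-|t|)_+$. If $\psi(0)>0$, take $\varepsilon=\pm s(2+\xi)$ with a random sign, and let $s\to0$. Then $b\le(\psi(3s)-\psi(s))/s=o(1/s)$ and $\|\psi\|\ge\psi(0)$, whereas $V_2\le9s^2$. Thus $V/V_2\to\infty$.

If $\psi(0)=0$, fix $P_0\in\mathcal P$ with $\|\psi\|>0$. Mix it with the law of $\delta\xi$, giving the latter weight $H\delta$. Then $b\le b(\ell,P_0)+2H\psi(\delta)$, so $\liminf_{\delta\to0}V\ge V(\ell,P_0)>0$. But $V_1\le1/(4H^2)$, and $H$ is arbitrary. □

Letting an adversary choose the weights makes the price finite.

**Theorem 3.** *Consider families whose members have the form $\lambda_0+\sum_{k=1}^p\lambda_k|r|^k$, with $\lambda_1,\ldots,\lambda_p\ge0$. The infimum of $\Pi_p(\mathcal F)$ over these families is $p^2$. If such a family has a finite price, all its members have $\lambda_k=0$ for $k\geq3$.*

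The proof is given in Appendix B.3. One might try to recover the benefit of the higher powers by truncating them, or by adding other losses. The next theorem gives the exact order of the possible gain.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $p$,*

$$c\left(\frac{p\log\log p}{\log p}\right)^2\le\inf_{\mathcal F}\Pi_p(\mathcal F)\le C\left(\frac{p\log\log p}{\log p}\right)^2,$$

*where the infimum is over all families.*

The proof is given in Appendix B.4. To see the mechanism, suppose that a small cluster of residuals lies near $\pm a$. Matching $|r|^p$ requires an active loss with large curvature at $a$. An active loss touches the upper envelope of the suitably normalized family from below, so it has no more curvature than that envelope. Since $a$ is unknown, the envelope must be strongly curved over a whole interval, and it must therefore grow quickly. Competing with least squares, however, limits the envelope to quadratic growth.

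This argument uses multimodal noise. Two familiar log-concave shapes already force a polynomial price.

**Proposition 5.** *Let $p\geq3$. Suppose that (5) holds just for the Laplace distributions and for all dilations of the nearly uniform density proportional to $\min\{1,(p+1-p|r|)_+\}$. Then $K\ge c\,(p/\log^2p)^{1/3}$ for an absolute constant $c>0$.*

The proof is given in Appendix B.5.

Finally, a learner may want only to improve on least squares without ever losing to it. The normal-scores estimator does this and minimizes a convex function [Chernoff and Savage, 1958, Jaeckel, 1972]. No agnostic estimator does.

**Theorem 6.** *Suppose that, for every $P\in\mathcal P$, some active loss satisfies $V(\ell,P)\le V_2(P)$. Then the minimizers in (1) are the least squares solutions, on every sample.*

The proof is given in Appendix B.6.

## 4 Algorithm

In this section, we describe the criteria behind our upper bounds. Each is a convex function of $w$.

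### 4.1 Adapting to the Scale

The adversary can be made to find the scale of the noise. The resulting criterion is close to an S-estimator [Rousseeuw and Yohai, 1984] with a convex loss.

**Lemma 7.** *Let $\varphi\ge0$ be a non-constant loss with $\varphi(0)<1$ and $\varphi(\theta t)\le\theta^n\varphi(t)$ for all $\theta\ge1$. For $N>n$, the losses*

$$\ell_s(r)=s^N\big(\varphi(r/s)-1\big),\qquad s>0,$$

*together with the zero function form a family. Every loss active at $P\in\mathcal P$ is some $\ell_s$ with*

$$1<\mathbb E[\varphi(\varepsilon/s)]\le N/(N-n).$$

*Proof.* The value $\ell_s(r)$ tends to $0$ as $s\to0$ and to $-\infty$ as $s\to\infty$. Hence the set is closed and, by homogeneity, its envelope is a finite multiple of $|r|^N$.

Let $\mu(s)=\mathbb E[\varphi(\varepsilon/s)]$. Since $\mu(s)\to\infty$ as $s\to0$, the agnostic loss is positive. An active loss therefore has $s>0$ and $\mu(s)>1$. Comparing it with $\ell_{\theta s}$ gives $\theta^{N-n}\mu(s)-\theta^N\le\mu(s)-1$ for $\theta\ge1$. Differentiating at $\theta=1$ gives $(N-n)\mu(s)\le N$. □

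For Theorem 3, we use $\varphi(t)=(1+|t|)^2/p^2$. For Theorem 4, we use a truncated power of degree $n\asymp\log p/\log\log p$:

$$\varphi(0)=0,\qquad\varphi'(t)=n\min(t,n)^{n-1}+\tfrac14\big(1+\min(t,n)\big)\quad(t>0).\tag{6}$$

### 4.2 Training Against the Most Favorable Loss

A loss that attains a minimum over a family touches the lower envelope from above. Its curvature is then not limited by that of the envelope. This suggests replacing the maximum in (1) by a minimum, while keeping the problem convex.

Let $\alpha_0=1/(16p^2)$. For bounded measurable $\tau\colon[\alpha_0,1]\to\mathbb R_+$, define

$$\ell_\tau(r)=|r|+\frac12\int_{\alpha_0}^1\Big[\alpha\tau(\alpha)+\big(|r|-\tau(\alpha)\big)_+\Big]\alpha^{-3/2}\,d\alpha.$$

Sort the absolute residuals as $|r|_{[1]}\ge\cdots\ge|r|_{[m]}$. Minimizing separately for each $\alpha$, as in Rockafellar and Uryasev [2000], gives

$$\min_\tau\frac1m\sum_{i=1}^m\ell_\tau(r_i)=\sum_{i=1}^mc_i\,|r|_{[i]},\qquad c_i=\int_{(i-1)/m}^{i/m}\frac{d\alpha}{\sqrt{\max(\alpha,\alpha_0)}}.\tag{7}$$

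The weights are non-increasing, so (7) is a norm of the residual vector, and a subgradient costs one sort. Signed-rank criteria of this form are classical [Jaeckel, 1972, Hössjer, 1994]. Our contribution is the guarantee for these weights.

**Theorem 8.** *[See Appendix B.7 for the proof.] For every $P\in\mathcal P$, a minimizer of (7) satisfies the conclusion of Proposition 1 with a deterministic variance*

$$V\le576\,\big(1+2\log(4p)\big)\min_{k\le p}V_k(P).$$

## 5 Conclusion

We determined the price of agnostic learning relative to the best of $p$ norm losses: exactly for mixtures of those losses, and up to constants for arbitrary convex objectives. The adversary can learn the scale of the noise, which a fixed loss cannot do, but it recovers almost none of the benefit of the higher powers. A convex criterion based on the most favorable loss recovers that benefit up to a logarithmic factor.

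The results concern the large-sample limit in fixed dimension, and the constants in Theorems 4 and 8 are not optimized. We do not know whether $\log p$ is optimal among all convex criteria, or what the optimal agnostic price is for log-concave noise.

## Broader Impact

Our results concern losses that are alternative ways to estimate one target. When the losses express the interests of different parties, controlling the worst of them is a goal in itself, and our lower bounds are not an argument against that goal.

## A Noise Distributions

Table 2 lists the distributions used in the lower bounds. All belong to $\mathcal P$. As above, $\xi$ has density $(1-|t|)_+$, so that $\mathbb E[\xi^2]=1/6$ and $\mathbb E[(2|\xi|-1)_+]=1/12$.

Table 2: Noise distributions.

| Symbol | Definition |
|---|---|
| $B_s$ | law of $s\xi$ |
| $U_{a,h}$, for $0<h<a$ | law of $\pm(a+h\xi)$, with an independent uniform sign |
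| $E_s$ | density $e^{-\lvert r\rvert/s}/(2s)$ |
| $W$ | density $\min\{1,(p+1-p\lvert r\rvert)_+\}/(2+1/p)$ |

## B Proof of Theorems

### B.1 Proof of Proposition 1

We use three standard facts.

1. Suitably measurable VC-subgraph classes with a square-integrable envelope are Donsker, as are finite sums and closed symmetric convex hulls of such classes [van der Vaart and Wellner, 1996, Chapters 2.5, 2.6 and 2.10].
2. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer [Kim and Pollard, 1990, Lemma 2.6].
3. Finite-dimensional convergence in distribution of finite convex random functions on $\mathbb R^d$ implies convergence in distribution uniformly on compact sets. We use it as in Pollard [1991].

*Proof.* Choose $M$ so that $\mathcal F_M$ contains the losses active at $P$ and, with probability tending to one, those active for the empirical residuals at $w^*+u/\sqrt m$, for each fixed $u$.

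Every $\ell\in\mathcal F_M$ can be written $\ell(r)=\ell(0)+\int(|r|-t)_+\,\nu(dt)$ for a measure $\nu$ on $\mathbb R_+$, with $\int(1+t)^{-N}\nu(dt)$ bounded uniformly in $\ell$. Apply Fact 1 to the functions $(1+t)^N(|r|-t)_+$ and to their derivatives. It shows that the classes $\{\ell(\varepsilon)\}$ and $\{\psi(\varepsilon-\langle x,v\rangle)x_j:|v|\le1\}$ are Donsker. In particular,

$$G_m(\ell)=\frac1{\sqrt m}\sum_i\big(\ell(\varepsilon_i)-\mathbb E_P[\ell]\big),\qquad Z_m(\ell)=\frac1{\sqrt m}\sum_i\psi(\varepsilon_i)x_i$$

converge jointly to continuous Gaussian processes $G$ and $Z$ on $\mathcal F_M$. These are independent, since $\ell$ is even and $\psi$ is odd almost everywhere.

A Lipschitz density with all moments finite decays faster than any power. Hence $\mathbb E[\psi(\varepsilon-h)]=-h\,b(\ell,P)+o(h)$ uniformly on $\mathcal F_M$. Also, $\|\psi(\cdot-h)-\psi\|\to0$ uniformly, by compactness and dominated convergence. Integrating $\psi$ along the shift and using asymptotic equicontinuity gives, uniformly in $\ell$,

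$$D_m(\ell,u):=\sum_i\Big[\ell\big(\varepsilon_i-\tfrac{\langle x_i,u\rangle}{\sqrt m}\big)-\ell(\varepsilon_i)\Big]=-\langle Z_m(\ell),u\rangle+\tfrac12b(\ell,P)\,u^\top\Sigma u+o_P(1).$$

Let $\widehat\ell_u$ be empirically active at $w^*+u/\sqrt m$. Since $D_m=O_P(1)$, it maximizes

$$G_m(\ell)-\sqrt m\,\big(\mathcal L_{\mathcal F}(P)-\mathbb E_P[\ell]\big)$$

up to $o_P(1)$. Pass to an almost sure representation. Every limit point of $\widehat\ell_u$ is then active at $P$ and maximizes $G$ among active losses. Active losses have equal means, so by Fact 2 this maximizer $\ell^\bullet$ is unique up to $P$-almost sure equality. Almost surely equal losses agree on the open set $\{f>0\}$, and so have the same $Z$ and $b$.

The increase of the criterion (1) from $w^*$ to $w^*+u/\sqrt m$, multiplied by $m$, lies between $D_m(\widehat\ell_0,u)$ and $D_m(\widehat\ell_u,u)$. Since $b$ is continuous on $\mathcal F_M$, this convex function of $u$ converges to

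$$-\langle Z(\ell^\bullet),u\rangle+\tfrac12b(\ell^\bullet,P)\,u^\top\Sigma u.$$

Given $G$, the vector $Z(\ell^\bullet)$ is centered Gaussian with covariance $\|\psi^\bullet\|^2\Sigma$, and is almost surely non-zero. By Fact 3, the minimizers converge to $\Sigma^{-1}Z(\ell^\bullet)/b$ when $b>0$ and escape to infinity when $b=0$. □

### B.2 The Envelope of a Family

The next lemma is the common step in the lower bounds of Theorems 3 and 4.

**Lemma 9.** *Assume (5). After rescaling $\mathcal F$, there is a convex function $\Phi\colon\mathbb R_+\to\mathbb R$, with $\Phi(0)\le0$ and $\Phi>1$ on $[3,\infty)$, that has the following properties.*

*(i) Each $\ell\in\mathcal F$ is bounded above on $\mathbb R_+$ by an increasing affine function of $\Phi$.*

*(ii) Let $P_a=\big(1-\frac1{\Phi(a)}\big)B_1+\frac1{\Phi(a)}U_{a,1/p}$. For almost every $a\ge3$ and all $k\le p$,*

$$\frac{\Phi''(a)}{\Phi'(a)}\ge\sqrt{\frac{\Phi(a)}{K\,V_k(P_a)}}-24a.\tag{8}$$

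*(iii) $\Phi(a)<10^4Ka^2$ for all $a\ge3$.*

*Proof.* Since $\mathcal F$ has a non-constant member, $\mathcal L_{\mathcal F}(B_s)\to\infty$ as $s\to\infty$. We may therefore rescale so that $L:=\mathcal L_{\mathcal F}(B_2)>\mathcal L_{\mathcal F}(B_1)$. For $\ell\in\mathcal F$, set

$$d_\ell=L-\mathbb E_{B_1}[\ell],\qquad\widetilde\ell=1+\frac{\ell-L}{d_\ell},\qquad g_\ell(a)=\mathbb E\big[\widetilde\ell(a+\xi/p)\big],\qquad\Phi=\sup_{\ell\in\mathcal F}g_\ell.$$

The numbers $d_\ell$ are bounded away from zero, so $\Phi$ is finite and convex. Each $g_\ell$ is twice continuously differentiable. Jensen's inequality gives $\widetilde\ell\le g_\ell\le\Phi$, which is (i). By construction,

$$\mathbb E[\widetilde\ell(\xi)]=0,\qquad\mathbb E[\widetilde\ell(2\xi)]\le1.\tag{9}$$

The first relation gives $\Phi(0)\le0$, and hence $\Phi(a)\le a\Phi'(a)$. A loss active at $B_2$ has equality in the second relation. It is non-constant on $[0,2]$, so it is strictly increasing beyond $2$. This gives $\Phi(a)>1$ for $a\ge3$.

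*Proof of (ii).* For every $\ell\in\mathcal F$,

$$\mathbb E_{P_a}[\ell]-L=d_\ell\big(g_\ell(a)/\Phi(a)-1\big)\le0.$$

The quantity $d_\ell(g_\ell(a)-1)=\mathbb E_{U_{a,1/p}}[\ell]-L$ is bounded above. Thus $d_\ell$ stays bounded along any sequence with $g_\ell(a)\to\Phi(a)>1$, and so $\mathcal L_{\mathcal F}(P_a)=L$.

It follows that, for every $\ell$ active at $P_a$, the function $g_\ell$ touches $\Phi$ from below at $a$. A convex function is twice differentiable almost everywhere, and at such a point

$$g_\ell'(a)=\Phi'(a),\qquad g_\ell''(a)\le\Phi''(a).$$

For $t\in[0,1]$, we have $\widetilde\ell(2t)-\widetilde\ell(t)\ge(2t-1)_+\widetilde\psi(1)$. By (9), $\widetilde\psi(1)\le12$, and therefore $b(\widetilde\ell,B_1)\le24$. Also, $b(\widetilde\ell,U_{a,1/p})=g_\ell''(a)$. With Jensen's inequality, we obtain

$$b(\widetilde\ell,P_a)\le24+\frac{\Phi''(a)}{\Phi(a)},\qquad\mathbb E_{P_a}[\widetilde\psi^2]\ge\frac{\Phi'(a)^2}{\Phi(a)}>0.$$

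Condition (5) now gives $24+\Phi''/\Phi\ge\Phi'/\sqrt{\Phi KV_k(P_a)}$. Multiplying by $\Phi/\Phi'$, which is at most $a$, proves (8).

*Proof of (iii).* Suppose that $\Phi(a_0)\ge10^4Ka_0^2$ for some $a_0\ge3$. On $[a_0,2a_0]$, we then have $\sqrt{\Phi(a)/K}\ge50a$ and $V_2(P_a)\le\frac16+a^2/\Phi(a)\le1$. By (8),

$$\Phi''\ge\frac{\Phi'\sqrt\Phi}{2\sqrt K}\quad\text{almost everywhere on }[a_0,2a_0].$$

The increment of a non-decreasing function is at least the integral of its derivative. Hence $\Phi'\ge(\Phi^{3/2}-\Phi(a_0)^{3/2})/(3\sqrt K)$ on this interval.

Since $\Phi(a)/a$ is non-decreasing, $\Phi\ge\frac32\Phi(a_0)$ on $[\frac32a_0,2a_0]$. There, $\Phi'\ge\Phi^{3/2}/(7\sqrt K)$. The positive function $\Phi^{-1/2}$ thus decreases by at least $a_0/(28\sqrt K)$, although it starts below $1/(100\sqrt K)$. This is a contradiction. □

### B.3 Proof of Theorem 3

*Lower bound.* Assume (5). By Lemma 9(i) and (iii), every member of $\mathcal F$ grows at most quadratically. It therefore has the form $\lambda_0+u|r|+vr^2/2$ with $u,v\ge0$. This proves the second assertion.

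The agnostic loss is now a convex function of the pair $(\mathbb E[T],\mathbb E[T^2])$. Under $U_{a,h}$, this pair equals $(a,a^2+h^2/6)$ and ranges over an open set. Choose a point of differentiability, with $h/a$ arbitrarily small and $a$ so large that no constant loss is active. Then all losses active at distributions with these two moments have the same $(u,v)\neq(0,0)$, and $\|\psi\|\ge u+va$. Let $\theta=u/(u+va)$.

Under $U_{a,h}$, we have $b=v$ and $V_p=(1+o(1))\,a^2/(p-1)^2$ as $h/a\to0$. Hence

$$\sqrt K\,(1-\theta)\ge(1-o(1))(p-1).$$

Next, consider $\sqrt\delta\,B_\delta+(1-\sqrt\delta)\,U_{a',h'}$. For small $\delta$, we can choose $(a',h')$ near $(a,h)$ so that both moments are unchanged. Now $f(0)=\delta^{-1/2}$ and $b=v+2uf(0)$. Comparing with $V_1$ and letting $\delta\to0$ gives $\sqrt K\,\theta\ge1$. Adding the two inequalities and letting $h/a\to0$ gives $K\ge p^2$.

*Upper bound.* Apply Lemma 7 to $\varphi(t)=(1+|t|)^2/p^2$ with $n=2$. The members of this family have the required form. Given an active $\ell_s$, measure the noise in units of $s$. Then

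$$p^2<\mathbb E[(1+T)^2]\le\frac{Np^2}{N-2},\qquad V=\frac{\mathbb E[(1+T)^2]}{(1+2f(0))^2}\le\frac{Np^2}{N-2}\min\{1,V_1\}.$$

The first inequality implies $\|T\|>p-1$. By (3), $V_k\ge\|T\|^2/(k-1)^2>1$ for $2\le k\le p$. The price is thus at most $Np^2/(N-2)$, and $N$ is arbitrary. □

### B.4 Proof of Theorem 4

*Lower bound.* Assume (5) and $p\ge8$, and set $z=p/(3\sqrt K)$. We must show that $z=O(\log p/\log\log p)$. We may assume that $z\ge1728$, so that $A:=\sqrt{z/48}\ge6$. By Lemma 9(iii),

$$\Phi(A)<10^4KA^2=\frac{10^4p^2}{432z}<p^2.\tag{10}$$

In particular, $\Phi(a)\le a^{2p-2}$ for $a\in[3,A]$. For these $a$, we also have $(a+1/p)^{2p-2}\le2a^{2p-2}$ and $(a-1/p)^{p-2}\ge\frac23a^{p-2}$. Under $P_a$, therefore,

$$\mathbb E[T^{2p-2}]\le\frac{3a^{2p-2}}{\Phi(a)},\qquad\mathbb E[T^{p-2}]\ge\frac{2a^{p-2}}{3\Phi(a)},\qquad V_p(P_a)\le\frac{27a^2\Phi(a)}{4(p-1)^2}\le\frac{9a^2\Phi(a)}{p^2}.$$

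Inequality (8) with $k=p$ gives, almost everywhere on $[3,A]$,

$$(\log\Phi')'(a)\ge\frac za-24a\ge\frac z{2a}.$$

The function $\log\Phi'$ is non-decreasing, and $\Phi'(3)\ge\Phi(3)/3>1/3$. Hence $\Phi'(a)\ge\frac13(a/3)^{z/2}$, and

$$\Phi(A)\ge\frac A2\,\Phi'(A/2)\ge(A/6)^{z/2}=(z/1728)^{z/4}.$$

With (10), this gives $z\log(z/1728)\le8\log p$, as required.

*Upper bound.* Let $n\ge2$ be an integer, define $\varphi$ by (6), and let $\psi=\varphi'$. Since $\psi(\theta t)\le\theta^{n-1}\psi(t)$ for $\theta\geq1$ and $t>0$, Lemma 7 applies with $N=2n$. Given an active $\ell_s$, measure the noise in units of $s$. Then $1<\mathbb E[\varphi(T)]\le2$, and we must bound $V=V(\varphi,P)$.

Let $\bar T=\min(T,n)$. Since $\varphi(T)\ge\bar T^n$, we have $\mathbb E[\bar T^n]\le2$ and $\Pr(T\ge n)\le2n^{-n}\le\frac12$. Thus

$$b=\tfrac12f(0)+n(n-1)\,\mathbb E[T^{n-2};T<n]+\tfrac14\Pr(T<n)\ge\tfrac18.\tag{11}$$

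Let $Y=\|T^{n-1}\|$. If $Y\le1$, the bound $\varphi(t)\le t^n+t/4+t^2/8$ and Jensen's inequality give $1<Y+3/8$. So $Y\ge1/2$ in all cases. We also have $\psi(T)\le(n+\frac14)\bar T^{n-1}+\frac12$ and $\mathbb E[\bar T^{2n-2}]\le2n^{n-2}$. Hence

$$\|\psi\|\le2nY\qquad\text{and}\qquad\|\psi\|\le2n^{n/2}.\tag{12}$$

We first compare $V$ with $V_n$. Split $\mathbb E[T^{n-2}]$ at $T=n$. Use (11) on the lower part, and the Cauchy–Schwarz inequality with $T^{n-2}\le T^{n-1}/n$ on the upper part. With (12) and $b\geq\frac18$, this gives

$$V_n^{-1/2}=\frac{(n-1)\mathbb E[T^{n-2}]}Y\le\frac b{nY}+\sqrt{\Pr(T\ge n)}\le\frac{2b+2\sqrt2}{\|\psi\|}\le\frac{25\,b}{\|\psi\|}.$$

So $V\le625V_n$. By (3), $V\le625\,p^2V_k/(n-1)^2$ for $n\le k\le p$.

For the lower powers, (11) and (12) give $V\le64n^nV_1$ and $V\le256n^n$. Also, $\varphi(t)\le n^{n-1}t^2+t/4$ and $\mathbb E[\varphi(T)]>1$ imply $V_2=\mathbb E[T^2]\ge n^{-n}$. By (3), $V\le256n^{2n+2}V_k$ for all $k\le n$. Altogether,

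$$\Pi_p(\mathcal F)\le\max\big\{256\,n^{2n+2},\ 625\,p^2/(n-1)^2\big\}.$$

Take the largest $n$ with $n^{2n+2}\le p$. It has order $\log p/\log\log p$, which completes the proof. □

### B.5 Proof of Proposition 5

*Proof.* We may assume that $K\le p$. Rescale so that $\mathcal L_{\mathcal F}(W)>\sup_{\ell\in\mathcal F}\ell(0)$. As $s$ goes from $0$ to $\infty$, $\mathcal L_{\mathcal F}(E_s)$ moves continuously from this supremum to infinity. Choose $s$ with $\mathcal L_{\mathcal F}(E_s)=\mathcal L_{\mathcal F}(W)$. We use the identity $\mathbb E[\ell]-\ell(0)=\int_0^\infty\psi(t)\Pr(T>t)\,dt$.

Suppose that $s\le1/8$, and let $\theta=1-4s\geq1/2$. A loss active at $E_s$ has $\mathbb E_{E_s}[\ell]\ge\mathbb E_W[\ell]$. Since $W(T>t)\ge1-t$,

$$\int_0^\infty\psi(t)e^{-t/s}dt\ge4s\int_0^\theta\psi(t)\,dt\ge2\int_0^\theta\psi(t)e^{-t/s}dt.$$

The last step is Chebyshev's integral inequality for oppositely ordered functions. Under $E_s$, it follows that

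$$\mathbb E[\psi(T)]\le2\,\mathbb E[\psi(T);T>\theta]\le2\|\psi\|e^{-\theta/(2s)}.$$

For this noise, $b=\mathbb E[\psi(T)]/s$ and $V_1=s^2$, so $K\ge e^{1/s-4}/4$. Whether or not $s\le1/8$, we conclude that $1/s\le8+\log K$.

Now let $\ell$ be active at $W$, and put $a=1+1/p$. Then $b(\ell,W)\le\psi(a)$, and

$$\psi(a)\,se^{-a/s}\le\mathbb E_{E_s}[\ell]-\ell(0)\le\mathbb E_W[\ell]-\ell(0)\le\mathbb E_W[T\psi(T)]\le2\sqrt{\mathbb E_W[\psi^2]}.$$

Hence $V(\ell,W)\ge s^2e^{-2a/s}/4\ge c'/(K\log p)^2$ for an absolute constant $c'>0$. On the other hand, $\mathbb E_W[T^{2p-2}]\le e^2/(2p-1)$ and $(p-1)\mathbb E_W[T^{p-2}]\ge4/5$, so $V_p(W)\le12/p$. Thus $K^3\ge c'p/(12\log^2p)$. □

### B.6 Proof of Theorem 6

*Proof.* Let $\gamma_\sigma$ be the centered Gaussian law with variance $\sigma^2$, and let $F(\sigma)=\mathcal L_{\mathcal F}(\gamma_\sigma)$. Integration by parts gives

$$b(\ell,\gamma_\sigma)=\mathbb E[\varepsilon\psi(\varepsilon)]/\sigma^2\le\|\psi\|/\sigma,$$

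with equality only if $\psi$ is linear. By the hypothesis, some loss $\lambda_0+vr^2$ with $v>0$ is therefore active at $\gamma_\sigma$. It follows that $F$ is strictly increasing, and that $\mathcal L_{\mathcal F}(P)\ge F(\sigma)$ for every $P\in\mathcal P$ with variance $\sigma^2$.

For the reverse inequality, we use the Gaussian interpolation familiar from entropic proofs of the central limit theorem [Barron, 1986]. Let $Q_t\in\mathcal P$ be the law of $e^{-t}\varepsilon+\sqrt{1-e^{-2t}}\,\zeta$, where $\varepsilon\sim P$ and $\zeta\sim\gamma_\sigma$ are independent. Its variance is $\sigma^2$. For $t>0$, its density is a Schwartz function solving $\partial_tf=\sigma^2f''+(rf)'$. Hence, for each $\ell\in\mathcal F$,

$$\frac d{dt}\mathbb E_{Q_t}[\ell]=\sigma^2b(\ell,Q_t)-\mathbb E_{Q_t}[r\psi(r)]\ge\sigma^2b(\ell,Q_t)-\sigma\sqrt{\mathbb E_{Q_t}[\psi^2]}.$$

By the hypothesis, the right side is non-negative for some loss active at $Q_t$. The continuous function $t\mapsto\mathcal L_{\mathcal F}(Q_t)$ thus has a non-negative lower right derivative at every $t>0$, and is non-decreasing. Letting $t\to\infty$ gives $\mathcal L_{\mathcal F}(P)\le F(\sigma)$.

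So $\mathcal L_{\mathcal F}(P)=F(\sigma)$ on $\mathcal P$. This identity extends to an empirical distribution of residuals: symmetrize it, add a small Gaussian, and use continuity. The criterion in (1) is therefore a strictly increasing function of the sum of squared residuals. □

### B.7 Proof of Theorem 8

*Proof.* The losses $\ell_\tau$ are non-negative and $4p$-Lipschitz. In their closure, those with $\ell(0)\le M$ form a compact set, and $\ell(0)\le\mathbb E_Q[\ell]$ for every $Q$. The proof of Proposition 1 therefore applies with minima in place of maxima.

Let $\alpha(t)=\Pr(T>t)$. For all but countably many $\alpha$, the convex function $t\mapsto\alpha t+\mathbb E[(T-t)_+]$ has a unique minimizer, which solves $\alpha(t)=\alpha$. Any minimizing sequence of functions $\tau$ thus converges in measure to this quantile function. Consequently, every minimizing loss has derivative $\psi(t)=\max(\alpha(t),\alpha_0)^{-1/2}$ for $t>0$. Writing $g=2f$ for the density of $T$, we obtain

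$$\|\psi\|^2=1+\log\frac1{\alpha_0},\qquad b=2f(0)+\frac12\int_{\{t>0:\,\alpha(t)>\alpha_0\}}g(t)^2\alpha(t)^{-3/2}dt.$$

It suffices to show that $V_k^{-1/2}\le24b$ for all $k\le p$. This is immediate for $k=1$.

Let $J=\lceil\log_2p\rceil$, so that $4^{-J-1}>\alpha_0$. Choose $0=t_0<t_1<\cdots$ with $\alpha(t_j)=4^{-j}$, and set

$$\Delta_j=t_{j+1}-t_j,\qquad S=\sum_{j=0}^J\frac{2^{-j}}{\Delta_j}.$$

On $[t_j,t_{j+1}]$, we have $\alpha^{-3/2}\ge8^j$, and $\int g^2\ge(\frac34\,4^{-j})^2/\Delta_j$ by the Cauchy–Schwarz inequality. Hence $b\ge S/4$.

Fix $2\le k\le p$ and let $Y=\|T^{k-1}\|$. Markov's inequality gives $t_j^{k-1}\le2^jY$. By convexity of $t^{k-1}$,

$$(k-1)\,t_j^{k-2}\le t_{j+1}^{k-1}/\Delta_j\le2^{j+1}Y/\Delta_j.$$

Since $\Pr(t_{j-1}<T\le t_j)=3\cdot4^{-j}$, it follows that

$$(k-1)\,\mathbb E[T^{k-2};T\le t_J]\le6Y\sum_{j=1}^J\frac{2^{-j}}{\Delta_j}.$$

For the remaining part, the Cauchy–Schwarz inequality gives

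$$(k-1)\,\mathbb E[T^{k-2};T>t_J]\le p\,2^{-J}Y/t_J\le Y/\Delta_0.$$

Adding the two bounds and dividing by $Y$ gives $V_k^{-1/2}\le6S\le24b$. □
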